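## A SHARP SINGLE-VALUEDNESS THRESHOLD FOR STRONGLY SET-VALUED COMPLEMENTARITY PROBLEMS AND LIPSCHITZ QUOTIENT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The complementarity problem of Huang and Cho involves an $H$-Lipschitz continuous mapping $F:\mathbb R^n\to CB(\mathbb R^n)$, with constant $\beta$, which is strongly monotone, with constant $\alpha$, with respect to a $\delta$-Lipschitz mapping $f:\mathbb R^n\to\mathbb R^n$. We ask which constants allow $F$ to have a value with more than one point. For every $n\ge2$, the answer is $\delta\beta\ge2\alpha$. Below this threshold, $F$ is a single-valued bi-Lipschitz homeomorphism. The proof also shows that a Lipschitz quotient mapping of Euclidean $\mathbb R^n$ onto itself is a homeomorphism whenever the ratio of its constants is less than $2$. This was known in the plane, and in higher dimensions for discrete mappings.

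**Keywords and phrases.** Complementarity problem, strongly monotone and $H$-Lipschitz continuous set-valued mappings, Lipschitz quotient mapping, topological degree, maximum principle.

2020 Mathematics Subject Classification. 47H04, 90C33, 30C65, 47H11.

**1. Introduction.** Complementarity problems with set-valued data are commonly solved by combining a fixed point iteration with the selection procedure of Nadler [14]. Chang and Huang [4] treated problems whose strongly monotone term is single-valued. Huang and Cho [7] replaced this term by $f(x)$, where $x\in F(u)$ is a further unknown, $f$ is Lipschitz continuous, and $F$ is $H$-Lipschitz continuous and strongly monotone with respect to $f$. A lower semicontinuous monotone mapping on $\mathbb R^n$ is single-valued (see Kenderov [11]), so their hypotheses make $f\circ F$ single-valued. This does not settle whether $F$ is single-valued, since $f$ may be constant on each set $F(u)$.

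The question is related to one in geometric analysis. If $f$ is a Lipschitz quotient mapping in the sense of Bates et al. [1], then $F=f^{-1}$ is $H$-Lipschitz continuous and strongly monotone with respect to $f$. Johnson et al. [9] described the Lipschitz quotient mappings of the plane. Maleva [13] showed that these are homeomorphisms when the ratio of the Lipschitz constant to the co-Lipschitz constant is less than $2$, and she obtained results in higher dimensions for ratios sufficiently close to $1$. Kauranen, Luisto, and Tengvall [10] established the threshold $2$ in all dimensions for mappings of bounded length distortion. By Luisto [12], these are exactly the *discrete* Lipschitz quotient mappings. The question of discreteness for $n\ge3$ is discussed in [1, 8].

In this paper, we prove that $F$ is single-valued whenever $\delta\beta<2\alpha$, and that the number $2$ is best possible for every $n\ge2$. We do not assume that the values of $F$ are discrete or convex, that they cover $\mathbb R^n$, or that $f$ preserves orientation. Our results thus extend the planar threshold in [13] to every dimension and remove the discreteness hypothesis from the global homeomorphism theorem in [10]. The main tool is a maximum principle for the size of the values of $F$.

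**2. Preliminaries.** Throughout, $n\ge2$, and $\|\cdot\|$ and $(\cdot,\cdot)$ are the Euclidean norm and inner product. We write $B(x,r)$ for an open ball, $\operatorname{co}$ for the convex hull, $\#$ for cardinality, and $H$ for the Hausdorff distance. The families of nonempty closed and nonempty compact subsets of $\mathbb R^n$ are denoted by $C(\mathbb R^n)$ and $CB(\mathbb R^n)$.

Given $F,G,Q:\mathbb R^n\to CB(\mathbb R^n)$ and $f,g:\mathbb R^n\to\mathbb R^n$, the problem of [7] asks for $u\in\mathbb R^n$, $x\in F(u)$, $y\in G(u)$, and $z\in Q(y)$ with

$$u\ge0,\qquad f(x)+g(z)\ge0,\qquad (u,f(x)+g(z))=0.\tag{2.1}$$

The hypotheses on $f$ and $F$ in [7, Theorem 4.1] are that $f$ is $\delta$-Lipschitz and

$$H(F(u),F(v))\le\beta\|u-v\|,\qquad (f(x)-f(y),u-v)\ge\alpha\|u-v\|^2\tag{2.2}$$

for all $u,v$ and all $x\in F(u)$, $y\in F(v)$, where $\alpha,\beta,\delta>0$.

**DEFINITION 2.1.** Let $W\subset\mathbb R^n$ be open. We call $F:W\to C(\mathbb R^n)$ a *$\kappa$-mapping* if

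$$H(F(u),F(v))\le\|u-v\|\le\kappa\|x-y\|\tag{2.3}$$

for all $u,v\in W$, $x\in F(u)$, and $y\in F(v)$.

Two special cases concern us. If $f$ is $\delta$-Lipschitz and (2.2) holds, then $F/\beta$ is a $(\delta\beta/\alpha)$-mapping by the Cauchy–Schwarz inequality.

If $f:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz and, for some $c>0$,

$$f(B(x,r))\supset B(f(x),cr)\quad\text{for all }x\in\mathbb R^n,\ r>0,\tag{2.4}$$

then $f$ is called a *Lipschitz quotient mapping*, and $u\mapsto cf^{-1}(u)$ is an $(L/c)$-mapping.

Let $F$ be a $\kappa$-mapping with range $E=F(W)$. Its values are pairwise disjoint, and setting $\varphi(x)=u$ for $x\in F(u)$ defines a $\kappa$-Lipschitz mapping on $E$. By Kirszbraun's theorem [5], we extend it to a $\kappa$-Lipschitz mapping $\varphi:\mathbb R^n\to\mathbb R^n$. We use the following elementary properties.

(P1) The graph of $F$ is closed in $W\times\mathbb R^n$, and $\#F(u)$ is lower semicontinuous as a function into $\mathbb N\cup\{\infty\}$. If $F$ has compact values, it maps compact sets to compact sets.

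(P2) If $[u,v]\subset W$ and $x\in F(u)$, then $F$ has a $1$-Lipschitz selection on $[u,v]$ starting at $x$. We call it a *lift* of the segment. It is obtained by choosing successive nearest points along finer and finer subdivisions, interpolating linearly, and applying the Arzelà–Ascoli theorem.

(P3) Let $K$ be a nonempty compact, relatively open subset of $F(u_0)$. Take $r>0$ with $B(u_0,r)\subset W$ and $\operatorname{dist}(K,F(u_0)\setminus K)\ge4r$. For $u\in B(u_0,r)$, each point of $F(u)$ is within $\|u-u_0\|$ of exactly one of $K$ and $F(u_0)\setminus K$. Hence

$$F_K(u):=\{x\in F(u):\operatorname{dist}(x,K)<3r\}=\{x\in F(u):\operatorname{dist}(x,K)\le\|u-u_0\|\}.\tag{2.5}$$

For $u,v\in B(u_0,r)$, a point of $F(v)$ nearest to a point of $F_K(u)$ belongs to $F_K(v)$. Thus $F_K$ is a compact-valued $\kappa$-mapping on $B(u_0,r)$. We call it the *branch* of $F$ at $K$.

**DEFINITION 2.2.** A point $u_0\in W$ is *regular* for $F$ if $\#F$ is finite and constant near $u_0$. Equivalently, $F(u_0)$ is finite and the branch at each of its points is single-valued near $u_0$.

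If $O$ is a connected open set of regular points, then $F(O)$ is open by invariance of domain, and $\varphi:F(O)\to O$ is a finite covering.

For a convex combination $z=\sum a_ix_i$ with positive weights, put $\sigma^2=\sum a_i\|x_i-z\|^2$, $\sigma\ge0$. Then, for every $y\in\mathbb R^n$,

$$\sum_i a_i\|x_i-y\|^2=\sigma^2+\|z-y\|^2,\qquad \sum_{i,j}a_ia_j\|x_i-x_j\|^2=2\sigma^2.\tag{2.6}$$

We also need a known fact about mappings of spheres (see [6, Chapter 2]), whose proof we include.

**LEMMA 2.3.** *If $\psi:S^{n-1}\to S^{n-1}$ is surjective and $\kappa$-Lipschitz in the angular metric, with $\kappa<2$, then $\deg\psi=\pm1$.*

**PROOF.** Take a finite partition of unity $\{\chi_j\}$ subordinate to open caps with centers $p_j$ and radius $\pi-\kappa\pi/2$. Choose $y_j$ with $\psi(y_j)=-p_j$, and put $k(p)=-\sum\chi_j(p)y_j$. If $\chi_j(\psi(x))>0$, the angle between $\psi(x)$ and $\psi(y_j)$ exceeds $\kappa\pi/2$, so $(x,y_j)<0$. Hence $(k(\psi(x)),x)>0$ for all $x$. Since $\psi$ is surjective, $k$ never vanishes, and $(k/\|k\|)\circ\psi$ is homotopic to the identity. $\square$

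**3. Maximum principles.** In this section, $F$ is a $\kappa$-mapping on $W$ with $\kappa<2$. It has compact values except in Lemma 3.4. Increasing $\kappa$ if necessary, we assume that $\kappa\ge3/2$, and we put

$$q=\sqrt{(\kappa^2-2)/2}<1.$$

For $x\in E$, let

$$D(x)=\max\{\|x-x'\|:x'\in F(\varphi(x))\}.\tag{3.1}$$

By (2.3), $D$ is $3$-Lipschitz on $E$. It vanishes exactly on those values of $F$ which are singletons.

If $x_i,x_j\in F(u)$, then $\|x_i-x_j\|^2\le D(x_i)D(x_j)$. As in the proof of Jung's theorem, (2.6) now gives

$$\sqrt2\,\sigma\le\sum a_iD(x_i)\tag{3.2}$$

for every convex combination of points of one value $F(u)$.

Let $s(u)$ be the point of least norm in $\operatorname{co}F(u)$. The mapping $s$ is continuous, and $\deg(s,B,z)$ denotes its Brouwer degree.

**LEMMA 3.1.** *Let $B=B(u_0,t)$, where $\overline B(u_0,3t)\subset W$, and let $z\in F(\overline B)$. Suppose that*

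$$z\notin\operatorname{co}F(u)\ \text{ for all }u\in\partial B,\qquad \deg(s,B,z)\ne0.\tag{3.3}$$

*Then, for some $u\in B$, the point $z$ is a convex combination $\sum a_ix_i$ of points of $F(u)$ such that*

$$\|u-\varphi(z)\|\le\sqrt3\,\sigma,\qquad D(z)\le q\sqrt2\,\sigma\le q\sum a_iD(x_i).\tag{3.4}$$

**PROOF.** Put $v=\varphi(z)$ and choose $x'\in F(v)$ with $\|z-x'\|=D(z)$. The mapping

$$P(u)=\operatorname{co}\{x\in F(u):\|x-x'\|\le\|u-v\|\}$$

is upper semicontinuous and has nonempty compact convex values. For such mappings, Cellina and Lasota [3] defined a degree which extends the Brouwer degree, is homotopy invariant, and vanishes if the given point is not attained. The linear homotopy between $s$ and $P$ stays in $\operatorname{co}F$, so it avoids $z$ on $\partial B$. Hence $z\in P(u)$ for some $u\in B$.

Put $d=\|u-v\|$ and write $z=\sum a_ix_i$, where $x_i\in F(u)$ and $\|x_i-x'\|\le d$. By (2.6),

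$$\sigma^2+D(z)^2\le d^2.\tag{3.5}$$

Next, we prolong the segment $[u,v]$ beyond $v$. Let

$$w=v+\frac{v-u}{\kappa^2-1}\in B(u_0,3t),\qquad \ell=\|w-v\|=\frac d{\kappa^2-1}.$$

Choose $y\in F(w)$ with $\|y-z\|\le\ell$. By (2.3), $d+\ell\le\kappa\|x_i-y\|$ for every $i$. Squaring and averaging gives $(d+\ell)^2\le\kappa^2(\sigma^2+\ell^2)$, which simplifies to

$$d^2\le(\kappa^2-1)\sigma^2.\tag{3.6}$$

By (3.5) and (3.6), $D(z)^2\le(\kappa^2-2)\sigma^2$. Together with (3.2) and (3.6), this proves (3.4). $\square$

**LEMMA 3.2.** *If $\operatorname{diam}F(u)=o(\|u-u_0\|)$ as $u\to u_0\in W$, then $F$ is single-valued near $u_0$.*

**PROOF.** We may assume that $u_0=0$. By continuity, $F(0)$ is a singleton $\{x_0\}$. Fix $0<\varepsilon<1/6$ with $36\varepsilon^2<1-q$. Choose $B=B(0,t)$ so small that $\overline B(0,3t)\subset W$ and $\operatorname{diam}F(u)\le\varepsilon t$ on $\overline B$.

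For $u\in\partial B$ and $0\le\tau\le1$, (2.3) gives

$$\operatorname{dist}(x_0,\operatorname{co}F(u))\ge\frac t\kappa-\varepsilon t>\frac t3,\qquad \|s(u)-s(-\tau u)\|\ge\frac t\kappa-2\varepsilon t>0.$$

By the second inequality, $s-x_0$ is homotopic on $\partial B$, without zeros, to an odd mapping. Borsuk's theorem shows that $\deg(s,B,x_0)$ is odd. By the first inequality, (3.3) therefore holds whenever $\|z-x_0\|\le t/3$.

Suppose that $D(b)>0$ for some $b\in F(B(0,t/6))$. Let $z$ maximize

$$D(x)-\frac{36\varepsilon}{t}\|x-b\|^2$$

over the compact set $F(\overline B)$. The maximum is positive, and $D\le\varepsilon t$ on this set. Hence $D(z)>0$ and $\|z-b\|<t/6$, so $\|z-x_0\|<t/3$.

Lemma 3.1 applies to $z$, and its convex combination satisfies $0<\sigma\le\varepsilon t$. From (3.4), the maximality of $z$, and (2.6), we obtain

$$(1-q)\sqrt2\,\sigma\le\sum a_iD(x_i)-D(z)\le\frac{36\varepsilon}{t}\sigma^2\le36\varepsilon^2\sigma.$$

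This contradicts the choice of $\varepsilon$. Thus $F$ is single-valued on $B(0,t/6)$. $\square$

The next proof uses an interior tangent ball, as in Hopf's boundary point lemma.

**LEMMA 3.3.** *If $W$ is connected and $F$ is single-valued on a nonempty open subset of $W$, then $F$ is single-valued on $W$.*

**PROOF.** Let $O$ be the interior of the set where $F$ is single-valued. By invariance of domain, $\Omega=F(O)$ is open. Suppose that $O\ne W$, and take $u_1\in W\cap\partial O$. Then $F(u_1)=\{b\}$ for some $b\in\partial\Omega$.

Take $c'\in\Omega$ close to $b$, and let $x_0$ be a point of $\partial\Omega$ nearest to $c'$. Since $\|x_0-b\|\le2\|c'-b\|$, we can arrange that $u_0=\varphi(x_0)\in W$. Then $u_0\in\partial O$ and $F(u_0)=\{x_0\}$. Put $c=(c'+x_0)/2$ and $r=\|c-x_0\|$, so that $\overline B(c,r)\subset\Omega\cup\{x_0\}$. Let

$$h(x)=\|x-c\|^2-r^2,\qquad M=\frac3{2r}.$$

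Since $D$ is $3$-Lipschitz and vanishes on $\overline B(c,r)$,

$$D(x)\le Mh(x)\quad\text{whenever }D(x)>0.\tag{3.7}$$

Choose $B=B(u_0,t)$ with $\overline B(u_0,3t)\subset W$ and $Mt\le\sqrt2-1$. Suppose that $u\in\overline B$, that $F(u)$ is not a singleton, and that $z=\sum a_ix_i$ is a convex combination of its points. Since $F(u)\subset\overline B(x_0,t)$, we have $\sigma\le t$. By (3.2), (3.7), and (2.6),

$$\sqrt2\,\sigma\le M(h(z)+\sigma^2)\le Mh(z)+(\sqrt2-1)\sigma,$$

and so

$$\sigma\le Mh(z).\tag{3.8}$$

Moreover, $h(z)>0$. This follows from (3.8) if $\sigma>0$, and from (3.7) if $\sigma=0$. Thus, over $\overline B$, the convex hull of a value with more than one point misses $\overline B(c,r)$.

In particular, $x_0$ lies outside the compact set $\bigcup_{u\in\partial B}\operatorname{co}F(u)$. So $\deg(s,B,z)$ is defined and constant for $z$ near $x_0$. If such a point $z$ belongs to $B(c,r)$, its only preimage under $s$ in $B$ is $\varphi(z)\in O$. Near that preimage, $s$ is injective. The degree is therefore $\pm1$, and (3.3) holds for all $z$ near $x_0$.

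Since $u_0\notin O$, there are points with $D>0$ arbitrarily close to $x_0$. Let

$$m=\limsup_{x\to x_0,\ D(x)>0}\frac{D(x)}{h(x)}\le M.$$

Choose $z_j\to x_0$ with $D(z_j)>0$ and $D(z_j)/h(z_j)\to m$. For large $j$, Lemma 3.1 expresses $z_j$ as a convex combination of points of some $F(v_j)$, with $\sigma_j>0$. By (3.8), $\sigma_j\le Mh(z_j)\to0$. By (3.4), $v_j\to u_0$, so the sets $F(v_j)$ shrink to $x_0$. Using (3.4) and (2.6) again, we get

$$D(z_j)\le q\,(m+o(1))\,(h(z_j)+\sigma_j^2)=(qm+o(1))\,h(z_j).$$

Hence $m\le qm$, so $m=0$.

Since $h(x)=O(\|x-x_0\|)$ near $x_0$, it follows that $\operatorname{diam}F(u)=o(\|u-u_0\|)$. Lemma 3.2 now gives $u_0\in O$, a contradiction. $\square$

**LEMMA 3.4.** *Let $F:W\to C(\mathbb R^n)$ be a $\kappa$-mapping with $\kappa<2$. For almost every $u_0\in W$, each $x_0\in F(u_0)$ is isolated in $F(u_0)$, and the branch at $x_0$ is single-valued near $u_0$. If $F$ has compact values, almost every point of $W$ is regular.*

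**PROOF.** Consider the points at which $\varphi$ is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [5], their image under $\varphi$ has measure zero. Take $u_0\in W$ outside this image, and let $x_0\in F(u_0)$.

Since $\varphi'(x_0)$ is invertible, $x_0$ is isolated in $F(u_0)$. If $x,y\in F_{\{x_0\}}(u)$, then both points are within $\|u-u_0\|$ of $x_0$, and

$$0=\varphi(x)-\varphi(y)=\varphi'(x_0)(x-y)+o(\|u-u_0\|).$$

Thus Lemma 3.2 applies to the branch. The last assertion follows because a compact discrete set is finite. $\square$

**4. Single-valuedness and uniqueness.** We begin with a local theorem, then pass to mappings defined on the whole space, and finally return to problem (2.1). The cohomological step in the first proof is in the spirit of the theory of discrete open mappings; see Väisälä [16].

**THEOREM 4.1.** *Let $W\subset\mathbb R^n$ be open and connected, and let $F:W\to CB(\mathbb R^n)$ be a $\kappa$-mapping with $\kappa<2$. Then every point of $W$ is regular. In particular, $\#F(u)$ is finite and independent of $u$.*

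**PROOF.** Suppose that the theorem fails for some $\kappa<2$. Consider all compact-valued $\kappa$-mappings on open balls which have a nonregular point. Each has regular points by Lemma 3.4. Among all these mappings and all their regular points, choose a mapping $F$ on a ball $W$ and a point $u_*$ for which $N=\#F(u_*)$ is least.

Let $O$ be the component of the set of regular points which contains $u_*$. Then $\#F=N$ on $O$, and $N\ge2$ by Lemma 3.3. The set $\Gamma=W\cap\partial O$ is nonempty and consists of nonregular points.

*Step 1. The mapping $F$ is single-valued on $\Gamma$.* Let $u_0\in\Gamma$. By (P1), $\#F(u_0)\le N$. On a small ball about $u_0$, each value of $F$ is the disjoint union of the values of the branches at the points of $F(u_0)$. For at least one of these branches, $u_0$ is nonregular.

The points of $O$ in this ball are regular for every branch, because the cardinalities of the branches are lower semicontinuous and their sum is $N$. If there were two or more branches, each would have fewer than $N$ points there. This would contradict the choice of $N$.

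*Step 2. A union of sheets fills an open set.* The mapping $\varphi:F(O)\to O$ is an $N$-sheeted covering. If some component of $F(O)$ has $N'\ge2$ sheets, let $U$ be that component. Otherwise, let $U$ be the union of two components, each with one sheet. Put

$$Z=F(\Gamma),\qquad X=U\cup Z.$$

By (P1), $X$ is closed in the open set $\varphi^{-1}(W)$. By Step 1, the closure of each component of $U$ contains $Z$, so $X$ is connected. Let $V$ be the component of $\varphi^{-1}(W)$ containing $X$. We claim that $X=V$.

We use integral cohomology with compact supports [2]. If $X\ne V$, then $H_c^n(V\setminus X)\to H_c^n(V)$ is surjective, and the exact sequence of $(V,X)$ gives $H_c^n(X)=0$.

The mapping $\varphi:(X,Z)\to(O\cup\Gamma,\Gamma)$ is proper, maps $U$ onto $O$, and restricts to a homeomorphism of $Z$ onto $\Gamma$. It induces the commutative diagram

$$\begin{array}{ccc}
H_c^{n-1}(\Gamma)&\longrightarrow&H_c^n(O)=\mathbb Z\\
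\downarrow{\scriptstyle\cong}&&\downarrow{\scriptstyle\varphi^*}\\
H_c^{n-1}(Z)&\longrightarrow&H_c^n(U).
\end{array}\tag{4.1}$$

The lower arrow is surjective because $H_c^n(X)=0$. Hence $\varphi^*$ is surjective. But $\varphi^*$ is either multiplication by $\pm N'$ on $\mathbb Z$ or a homomorphism from $\mathbb Z$ to $\mathbb Z^2$. This contradiction proves the claim.

*Step 3. Computation of a degree.* Fix $u_0\in\Gamma$ and write $F(u_0)=\{x_0\}$. By Step 2, there is $r>0$ with $\overline B(x_0,r)\subset X$ and $\overline B(u_0,2r)\subset W$. By (2.3),

$$\|\varphi(x)-u_0\|\ge\|x-x_0\|\quad\text{for }x\in\overline B(x_0,r).\tag{4.2}$$

Define $\psi:S^{n-1}\to S^{n-1}$ by

$$\psi(e)=\frac{\varphi(x_0+re)-u_0}{\|\varphi(x_0+re)-u_0\|}.$$

By (4.2), $\psi$ multiplies lengths of curves by at most $\kappa$. For each unit vector $p$, a lift of $[u_0,u_0+2rp]$ starts at $x_0$ and ends at distance at least $2r/\kappa>r$ from $x_0$. It therefore meets $\partial B(x_0,r)$. Thus $\psi$ is surjective, and $\deg\psi=\pm1$ by Lemma 2.3.

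On the other hand, take $u\in O\cap B(u_0,r)$. By (4.2), $\deg\psi=\deg(\varphi,B(x_0,r),u)$. The preimages of $u$ in this ball are exactly the points of $U\cap F(u)$. The local degree of $\varphi$ is $\pm1$ and is constant on each component of $U$. Hence $\deg\psi=\pm N'$ for the first choice of $U$, and $\deg\psi\in\{0,\pm2\}$ for the second. Both are impossible. $\square$

On the whole space, only one sheet can occur, and the values need not be assumed bounded.

**THEOREM 4.2.** *Every $\kappa$-mapping $F:\mathbb R^n\to C(\mathbb R^n)$ with $\kappa<2$ is single-valued and is a bi-Lipschitz homeomorphism of $\mathbb R^n$ onto itself.*

**PROOF.** The range $E$ is closed by (P1) and the continuity of $\varphi$. Let $S$ be the closed set of points of $E$ at which $\varphi|_E$ is not locally injective. By Lemma 3.4, $\varphi(S)$ has measure zero. We also have

$$F(\varphi(x))\cap\partial B(x,r)\ne\emptyset\quad\text{for all }x\in S,\ r>0.\tag{4.3}$$

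Indeed, otherwise $K=F(\varphi(x))\cap B(x,r)$ is compact and relatively open in $F(\varphi(x))$. Theorem 4.1, applied to $F_K$, would then give $x\notin S$.

Suppose that $S\ne\emptyset$. Fix an integer $N>16^n$, put $\varepsilon=1/(11N)$, and choose $c\notin\varphi(S)$. Let $x_0$ minimize $\|\varphi(x)-c\|+\varepsilon\|x\|$ over $S$. Put

$$u_0=\varphi(x_0),\qquad R=\|u_0-c\|>0,\qquad B'=B(c,(1-4\varepsilon)R).$$

For $x\in S$, minimality gives $\|\varphi(x)-c\|\ge R-\varepsilon\|x-x_0\|$. Hence

$$S\cap B(x_0,4R)\cap\varphi^{-1}(B')=\emptyset.\tag{4.4}$$

By (4.3), there are points $y_1,\dots,y_N\in F(u_0)$ with $\|y_j-x_0\|=jR/N$. Choose $u'\in B'$ with $\|u'-u_0\|\le5\varepsilon R$, and then $y_j'\in F(u')$ with $\|y_j'-y_j\|\le5\varepsilon R$. The points $y_j'$ are distinct, since $10\varepsilon<1/N$.

For any $u\in B'$, lift $[u',u]$ from each $y_j'$. These lifts stay in $B(x_0,4R)$, so they avoid $S$ by (4.4). The set of parameters at which two of them agree is therefore both open and closed. It is empty, because their initial points differ.

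Thus $\varphi$ takes every value in $B'$ at least $N$ times in $B(x_0,4R)$. The area formula yields

$$N(1-4\varepsilon)^nR^n\le\kappa^n(4R)^n.$$

This implies $N\le16^n$, a contradiction. Hence $S=\emptyset$.

Each point $x\in E$ is now isolated in $F(\varphi(x))$, and its branch is single-valued near $\varphi(x)$. By invariance of domain, $E$ is open, so $E=\mathbb R^n$. Therefore $\varphi$ is a local homeomorphism of $\mathbb R^n$ onto itself. By (P2), every segment lifts from every preimage of its initial point. A local homeomorphism with this property is a covering (Plastock [15]). Since $\mathbb R^n$ is simply connected, $\varphi$ is a homeomorphism. The bi-Lipschitz bounds for $F=\varphi^{-1}$ are (2.3). $\square$

The two special cases in Section 2 give the following theorems.

**THEOREM 4.3.** *Let $f:\mathbb R^n\to\mathbb R^n$ be $\delta$-Lipschitz, and let $F:\mathbb R^n\to CB(\mathbb R^n)$ satisfy (2.2). If*

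$$\delta\beta<2\alpha,\tag{4.5}$$

*then $F$ is single-valued, and both $F$ and $f$ are bi-Lipschitz homeomorphisms of $\mathbb R^n$. In particular, $u$ determines $x$ in every solution of (2.1).*

*If, in addition, $g$, $G$, and $Q$ are single-valued and Lipschitz continuous with constants $\xi$, $\eta$, and $\nu$, where $\xi\nu\eta<\alpha$, then (2.1) has exactly one solution $(u,x,y,z)$.*

**PROOF.** Apply Theorem 4.2 to $F/\beta$. The mapping $A=f\circ F$ is Lipschitz continuous and strongly monotone, so it is a bi-Lipschitz homeomorphism. The same is then true of $f=A\circ F^{-1}$.

Under the additional hypotheses, (2.1) is the classical complementarity problem for the Lipschitz continuous, strongly monotone mapping $A+g\circ Q\circ G$. It has a unique solution $u$, which determines $x$, $y$, and $z$. $\square$

**THEOREM 4.4.** *Let $f:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz and satisfy (2.4). If $L<2c$, then $f$ is a bijection and*

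$$c\|x-y\|\le\|f(x)-f(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\mathbb R^n.$$

**PROOF.** Apply Theorem 4.2 to $u\mapsto cf^{-1}(u)$. $\square$

The classical winding mapping, which is also extremal in [10, 13], shows that the threshold cannot be raised.

**EXAMPLE 4.5.** Write $\mathbb R^n=\mathbb C\times\mathbb R^{n-2}$, and put

$$f(re^{i\tau},w)=(re^{2i\tau},w),\qquad F(re^{i\tau},w)=\{(re^{i\tau/2},w),\,(-re^{i\tau/2},w)\}.$$

Then $F=f^{-1}$ and $f$ is $2$-Lipschitz. The arguments of any two points can be chosen to differ by at most $\pi$, and halving them does not increase the distance. Hence (2.2) holds with $\alpha=\beta=1$, while $\delta=2$. Off the subspace $r=0$, the mapping $F$ has two-point values, and on that subspace it has one-point values. Thus Theorems 4.1–4.4 all fail at the ratio $2$.

To see the effect on (2.1), let $G$ and $Q$ be the identity and let $g\equiv-(1,\dots,1)$. Then (2.1) has exactly two solutions. Both have $u=y=z=(1,\dots,1)$, and they differ in $x$.

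**REMARK 4.6.** For an iteration with parameters $\rho>0$ and $0<\lambda\le1$, the convergence factor $\theta$ in [7, (4.13)] satisfies

$$\theta\ge1-\lambda+\lambda\sqrt{1-\alpha\rho+\tfrac14\rho^2\delta^2\beta^2}\ge\sqrt{1-\frac{\alpha^2}{\delta^2\beta^2}}.$$

By Theorem 4.3, $F$ is therefore single-valued whenever $\theta<\sqrt3/2$.

**REMARK 4.7.** For $n=1$, there is no threshold. By (P2), a $\kappa$-mapping on $\mathbb R$ has a continuous selection, which is surjective by (2.3). Since the values are disjoint, the mapping is single-valued for every $\kappa$.

#### REFERENCES

- [1] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. **9** (1999), 1092–1127.
- [2] G. E. Bredon, *Sheaf Theory*, 2nd ed., Springer-Verlag, New York, 1997.
- [3] A. Cellina and A. Lasota, *A new approach to the definition of topological degree for multi-valued mappings*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur. (8) **47** (1969), 434–440.
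- [4] S. S. Chang and N. J. Huang, *Generalized complementarity problems for fuzzy mappings*, Fuzzy Sets and Systems **55** (1993), 227–234.
- [5] H. Federer, *Geometric Measure Theory*, Springer-Verlag, New York, 1969.
- [6] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, Boston, 1999.
- [7] N. J. Huang and Y. J. Cho, *Generalized strongly set-valued nonlinear complementarity problems*, Internat. J. Math. Math. Sci. **22** (1999).
- [8] R. Hutchins and O. Maleva, *On the structural decomposition of planar Lipschitz quotient mappings*, arXiv:2305.12874.
- [9] W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, *Uniform quotient mappings of the plane*, Michigan Math. J. **47** (2000), 15–31.
- [10] A. Kauranen, R. Luisto, and V. Tengvall, *On BLD-mappings with small distortion*, arXiv:1909.08860.
- [11] P. Kenderov, *Semi-continuity of set-valued monotone mappings*, Fund. Math. **88** (1975), 61–69.
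- [12] R. Luisto, *A characterization of BLD-mappings between metric spaces*, arXiv:1509.01832.
- [13] O. Maleva, *Lipschitz quotient mappings with good ratio of constants*, Mathematika **49** (2002), 159–165.
- [14] S. B. Nadler, Jr., *Multi-valued contraction mappings*, Pacific J. Math. **30** (1969), 475–488.
- [15] R. Plastock, *Homeomorphisms between Banach spaces*, Trans. Amer. Math. Soc. **200** (1974), 169–183.
- [16] J. Väisälä, *Discrete open mappings on manifolds*, Ann. Acad. Sci. Fenn. Ser. A I **392** (1966).
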